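# Hierarchical Clustering of Measures without Flatness: A Sharp Threshold at the Biweight Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the axiomatic theory of Thomann, Steinwart and Schmid, the user names the distributions that form a single cluster, and additivity and continuity do the rest. These base measures must be flat, which excludes bell-shaped families. We determine what happens without flatness when the base measures are the translates and dilates of a kernel on a bounded interval. Every lower semicontinuous density is a mixture of base measures with nested or disjoint supports. If the kernel vanishes like $u^\alpha$ at the ends of its support, this mixture is always unique if and only if $\alpha\le2$. Consequently, there is exactly one additive and continuous weighted clustering of all continuous densities for $\alpha\le2$, and none for $\alpha>2$.

## 1. Introduction

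Two descriptions of a population cluster are in common use. In a mixture model, a cluster is a bell-shaped component. Following Hartigan (1975), it is a connected component of a density level set, and these components form a hierarchy.

The axioms of Thomann, Steinwart and Schmid (2015), henceforth TSS, seem to offer both. The user picks base measures $Q_A$, each of which counts as one cluster. A finite mixture of base measures with nested or disjoint supports is clustered by the forest of these supports, and a continuity axiom extends the clustering to limits.

However, TSS require the base measures to be *flat*: if $A\subset A'$ and $Q_{A'}(A)>0$, then $Q_A=Q_{A'}(\,\cdot\mid A)$. For the subintervals of an interval, this makes all base measures conditionals of one reference measure, which leads back to level sets. One cannot declare every translate and dilate of a bell-shaped density to be a single cluster. We therefore ask:

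*Can flatness be dropped? Is every density a mixture of bell-shaped base measures over a forest? Is the forest unique? For which shapes do additivity and continuity still define a clustering?*

We answer these questions for symmetric kernels on a bounded interval. The answer depends only on the exponent $\alpha$ with which the kernel vanishes at the ends of its support.

- A forest always exists (Theorem 3).
- For $\alpha\le2$ it is unique, without any regularity assumption on the density or the forest (Theorem 4).
- For $\alpha>2$, one continuous density can have both a forest without branchings and a forest with infinitely many disjoint nodes (Theorem 5).
- Hence the axioms are consistent exactly for $\alpha\le2$, and then they determine the clustering (Theorem 6).

Thus the triangular, Epanechnikov and biweight kernels each define a clustering, while the triweight and tricube kernels do not. Uniqueness extends to forests of ellipsoids in $\mathbb R^d$ (Corollary 7). We do not treat general base sets in $\mathbb R^d$ or unbounded supports.

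### 1.1 Related Work

TSS show that finite mixtures over forests have unique representations. That argument does not use flatness, but their passage to limits does. Arias-Castro and Coda (2025) give different population axioms and recover Hartigan's tree. Kuroda et al. (2026) axiomatize hierarchical clustering of dissimilarities. We know of no work on the TSS axioms with non-flat base measures.

Identifiability of mixtures over a *prescribed* family is a linear problem. Examples are the multiply monotone functions of Williamson (1956) and the recent obstructions of Le et al. (2026). In our problem the forest is itself unknown.

One kernel has been studied in another language. The function $(x-a)(b-x)$ on $(a,b)$ is an elementary infinitesimal earthquake in hyperbolic geometry. The Epanechnikov case of our representation is therefore, in substance, the infinitesimal earthquake theorem. Gardiner (1995) proved it for Zygmund vector fields. Diaf (2023) used convex hulls to prove it for continuous fields, with existence also for semicontinuous ones. The same function is the mean exit time of Brownian motion, which links this case to the representations of Bank and El Karoui (2004) and El Karoui and Föllmer (2005). We claim no novelty for that kernel. Those methods rely on convexity or on the Markov property, and neither is available for a general kernel.

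Near one end of an interval, our problem resembles a convolution complementarity problem. Stewart (2014) shows non-uniqueness for such problems with kernel exponent in $(0,1)$. Our convolution has the opposite sign, and the threshold differs. Energy arguments, and counterexamples built from accumulating contacts, are familiar in that field. Our use of bounded variation along monotone curves is in the spirit of Bressan (1988).

### 1.2 Idea of the Approach

The nodes of a forest that contain a given point form a chain. Every initial part of the mixture along this chain stays below the density and touches it at the endpoints of its own intervals.

Take two competing chains and cut them at equal mass. Let $\sigma$ be the difference between the distributions of their left endpoints. To leading order, $\int(x-y)_+^\alpha\,d\sigma(y)$ is nonnegative at the endpoints of the first chain and nonpositive at those of the second. Integration against $\sigma$ gives
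$$\iint|x-y|^\alpha\,d\sigma(x)\,d\sigma(y)\ge0 .$$
By Schoenberg (1938), the reverse inequality holds for all $\sigma$ of total mass zero exactly when $\alpha\le2$. This explains the threshold. The main work is to control the interaction between left and right endpoints, including at $\alpha=2$, where the quadratic form has rank one.

For $\alpha>2$, shifting a node of relative weight about $\varepsilon^{\alpha-2}$ by $\varepsilon$ suffices to shift the next node by $\varepsilon$. An infinite cascade of such shifts can start from nothing.

## 2. Additive Clustering

Throughout, $\Omega=[0,1]$, and $\mathcal I$ is the set of non-empty open intervals $I=(a,b)\subset\Omega$, topologized by their endpoints. Their closures are the base sets, and the separation relation is disjointness.

### 2.1 Kernels and Weighted Forests

**Definition 1.** A **kernel with exponent** $\alpha>0$ is a continuous probability density $K$ on $\mathbb R$ such that $\{K>0\}=(0,1)$, $K(u)=K(1-u)$, and
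$$K(u)=\kappa\,u^\alpha g(u)\qquad\text{for small }u\ge0 .$$
Here $\kappa>0$, $g$ is $C^\infty$ near $0$, and $g(0)=1$. The **base density** on $I=(a,b)$ is
$$p_I(x):=|I|^{-1}K\big((x-a)/|I|\big).$$

We fix such a kernel. Since we want to cluster all continuous densities, we admit infinite forests and keep track of their weights.

**Definition 2.** A **forest** is a subset of $\mathcal I$ whose members are pairwise nested or disjoint. A **weighted forest** is a finite Borel measure $\nu$ on $\mathcal I$ whose support is a forest. The members of the support are its **nodes**, and its **density** is
$$f_\nu(x):=\int p_I(x)\,d\nu(I),\qquad x\in\Omega .$$
Its **width** is the supremum of the number of pairwise disjoint nodes. We call $\nu$ and $f_\nu$ **simple** if there are finitely many nodes and disjoint nodes have disjoint closures.

Let $\mathcal L$ be the set of integrable, lower semicontinuous $f:\Omega\to[0,\infty]$ with $f(0)=f(1)=0$. Let $\mathcal D\subset\mathcal L$ consist of the finite continuous ones. Identities between densities are always meant at every point.

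**Axiom 1 (Additive clustering).** A map $\mathbf c$ from $\mathcal D$ to weighted forests is an **additive clustering** if $\mathbf c(0)=0$ and the following hold.

- **DisjointAdditivity.** If $f_1,f_2$ have disjoint supports, then $\mathbf c(f_1+f_2)=\mathbf c(f_1)+\mathbf c(f_2)$.
- **BaseAdditivity.** If $\operatorname{supp}f\subset\bar I$ and $\beta>0$, then $\mathbf c(f+\beta p_I)=\mathbf c(f)+\beta\delta_I$.

Induction on the number of nodes gives $\mathbf c(f_\nu)=\nu$ for simple $\nu$. Forgetting the weights, taking closures and collapsing chains recovers the TSS rule for simple measures.

### 2.2 Existence and Uniqueness of Forests

The first result holds for every kernel.

**Theorem 3.** A function is the density of a weighted forest if and only if it belongs to $\mathcal L$.

The next theorem is the main technical result.

**Theorem 4.** Two weighted forests with the same density are equal in each of the following cases:

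(a) $\alpha\le2$;

(b) both have finite width.

For $\alpha\le2$, the map $\nu\mapsto f_\nu$ is thus a bijection onto $\mathcal L$. This fails for every kernel beyond the threshold, even at a density consisting of a single cluster.

**Theorem 5.** If $\alpha>2$, some $f\in\mathcal D$ is the density both of a weighted forest of width one and of a weighted forest of infinite width.

## 3. Continuous Clustering

TSS impose continuity along increasing sequences of simple measures that are isomonotone and adapted. Adaptedness is defined through levels, which rest on flatness. We ask instead that the densities converge at every point, and we require convergence of the weights.

**Axiom 2 (Continuous clustering).** An additive clustering is **continuous** if $\mathbf c(f_n)\to\mathbf c(f)$ weakly whenever simple densities $f_n$ increase pointwise to $f\in\mathcal D$.

Null sets cannot be ignored here. By Theorem 3, lowering $f$ to zero at a single point produces a forest that is cut at that point. This is the kind of spurious split that adaptedness excludes in TSS.

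**Theorem 6.**

(a) A continuous clustering exists if and only if $\alpha\le2$. In that case it is unique, and $\mathbf c(f)$ is the weighted forest with density $f$. Moreover, $\mathbf c(f_n)\to\mathbf c(f)$ weakly whenever $f_n\to f$ uniformly in $\mathcal D$.

(b) Let $\alpha$ be arbitrary. If simple $\nu_n$ have bounded widths and $f_{\nu_n}\uparrow f\in\mathcal D$ pointwise, then $\nu_n$ converges weakly to a limit that depends only on $f$.

Isomonotone sequences have constant width, so (b) is a weighted counterpart of the uniqueness theorem of TSS. The threshold appears once the number of clusters may grow. For $\alpha\le2$, part (a) also turns every uniformly consistent $\mathcal D$-valued density estimator into a consistent estimator of $\mathbf c(f)$.

## 4. Examples

**Example 1 (Standard kernels).**

| Kernel | $\alpha$ | Continuous clustering |
|---|---|---|
| semicircle | $1/2$ | exactly one |
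| triangular, cosine, Epanechnikov | $1$ | exactly one |
| biweight, raised cosine | $2$ | exactly one |
| triweight, tricube | $3$ | none |

**Example 2 (Two overlapping sources).** Take the Epanechnikov kernel, rescale $\Omega$ to $[-1,1]$, and write $e_{a,b}(x):=((x-a)(b-x))_+$. Then
$$e_{-1,\frac12}+e_{-\frac12,1}=\tfrac23e_{-1,1}+\tfrac13e_{-1,-\frac12}+\tfrac43e_{-\frac12,\frac12}+\tfrac13e_{\frac12,1}.$$
This density is unimodal, so its level set tree does not branch. Our clustering has a root with three children: the region of the first source alone, the overlap, and the region of the second source alone.

Finally, consider open ellipsoids $E=\{x:\langle x-m,M(x-m)\rangle<1\}$ inside a fixed ball of $\mathbb R^d$, topologized by $(m,M)$. Let the base density $p_E$ be proportional to $(1-\langle x-m,M(x-m)\rangle)_+^\alpha$, and define weighted forests as before.

**Corollary 7.** If $0<\alpha\le2$, two weighted forests of ellipsoids with the same bounded density are equal.

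## 5. Proofs

The letter $C$ denotes constants that may change from line to line. Two intervals *cross* if they are neither nested nor disjoint. We use three elementary facts.

- **(F1)** A node that contains an endpoint of another node $J$ strictly contains $J$.
- **(F2)** Crossing is an open condition, so closures of forests are forests. Every point in the support of a vague limit is a limit of points of the supports. Hence a vague limit of weighted forests is supported by a forest, and it inherits any common bound on the widths.
- **(F3)** The density $f_\nu$ is positive on every node of $\nu$.

### 5.1 Proofs for Section 2

#### 5.1.1 Proof of Theorem 3

We begin with a compactness lemma. Its hypothesis is a form of $\Gamma$-convergence.

**Lemma 8.** Let $f\in\mathcal L$, let $\nu_n$ be weighted forests with densities $f_n$, and let $X_n\subset\Omega$ contain the endpoints of all nodes of $\nu_n$. Assume for every $x\in\Omega$:

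(i) $\liminf f_n(x_n)\ge f(x)$ for all sequences $X_n\ni x_n\to x$;

(ii) $f_n(x_n)\to f(x)$ for at least one such sequence.

Then a subsequence of $(\nu_n)$ converges vaguely to a weighted forest with density $f$.

**Proof of Lemma 8:** The sets $\mathcal I_\eta:=\{|I|\ge\eta\}$ are compact. Choose finitely many points at which $f$ is finite, such that the middle third of every $I\in\mathcal I_\eta$ contains one of them. Applying (ii) at these points gives $\sup_n\nu_n(\mathcal I_\eta)<\infty$. Hence a subsequence converges vaguely to some $\nu$. Both hypotheses pass to subsequences, since (ii) can be used to fill in missing terms.

Fix $x$ and a sequence $(x_n)$ as in (ii). For $\chi\in C_c(\mathcal I)$ with $0\le\chi\le1$,
$$\int\chi(I)\,p_I(x)\,d\nu=\lim_n\int\chi(I)\,p_I(x_n)\,d\nu_n\le f(x).$$
Thus $f_\nu\le f$. In particular $\nu(\mathcal I)=\int f_\nu<\infty$, and $\nu$ is a weighted forest by (F2).

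For the reverse inequality, assume $f_\nu(x)<\infty$ and fix $\eta>0$. Consider the nodes of $\nu_n$ that contain $x_n$ and have length at most $\eta$. If there are none, put $z_n:=x_n$. Otherwise there is a largest one, $J_n$, because the support is closed. In that case let $z_n$ be an endpoint of $J_n$ nearest to $x_n$.

In both cases $z_n\in X_n$ and $|z_n-x_n|\le\eta$. By (F1), every node $I\ni z_n$ has length greater than $\eta$, contains $x_n$, and satisfies
$$\operatorname{dist}(z_n,\partial I)\le2\operatorname{dist}(x_n,\partial I).$$
Since $K(u)$ is comparable to $\min(u,1-u)^\alpha$, it follows that $p_I(z_n)\le Cp_I(x_n)$, where $C\ge1$ depends only on $K$.

Let $z^\eta$ be a limit point of $(z_n)$. Along the corresponding subsequence,
$$f(z^\eta)\le\liminf_n\int_{\mathcal I_\eta}\min\{p_I(z_n),Cp_I(x_n)\}\,d\nu_n\le\int\min\{p_I(z^\eta),Cp_I(x)\}\,d\nu .$$
As $\eta\to0$ we have $z^\eta\to x$. Lower semicontinuity and dominated convergence give $f(x)\le f_\nu(x)$. ∎

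**Proof of Theorem 3:** Every $f_\nu$ lies in $\mathcal L$ by the theorems of Fatou and Tonelli.

Conversely, let $f\in\mathcal L$ and choose $\varphi_n\in\mathcal D$ with $\varphi_n\uparrow f$. Choose finite sets $X_n\ni0,1$ such that every $x$ has an $x_n\in X_n$ with
$$|x-x_n|+|\varphi_n(x)-\varphi_n(x_n)|\le1/n .$$

We decompose the restriction of $\varphi_n$ to $X_n$. If it is not zero, take two consecutive zeros $a<b$ with a positive value between them. Subtract the largest multiple of $p_{(a,b)}$ that leaves the function nonnegative on $X_n$, and repeat.

Each step keeps all zeros and creates a new one, so the process terminates. No later interval contains an endpoint of an earlier one, so the intervals do not cross. We obtain a weighted forest $\nu_n$ with endpoints in $X_n$ and $f_{\nu_n}=\varphi_n$ on $X_n$. Lemma 8 now applies. ∎

#### 5.1.2 Proof of Theorem 4

The first lemma treats one end of an interval. It is the only place where $\alpha\le2$ is essential.

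**Lemma 9.** Let $0<\alpha\le2$, and let $\mu,\tilde\mu$ be finite measures of equal mass on $[0,1]$. Put $\sigma:=\mu-\tilde\mu$ and
$$U(x):=\int(x-y)_+^\alpha\,d\sigma(y),\qquad V(x):=\int(x-y)_+\,d\sigma(y).$$
Let $R\in C[0,1]$ satisfy $|R|\le\rho$. If $\alpha>1$, assume also that $|R'|\le\rho$ and $|R'(x)-R'(y)|\le\rho|x-y|^{\alpha-1}$. If $U+R\ge0$ on $\operatorname{supp}\mu$ and $U+R\le0$ on $\operatorname{supp}\tilde\mu$, then
$$|V(1)|\le C_\alpha\Big(\rho+\sqrt{\rho\|V\|_\infty}\Big).$$

**Proof of Lemma 9:** *Case $\alpha\le1$.* The function $V$ vanishes on $(-\infty,0]$, is constant on $[1,\infty)$, and satisfies $V''=\sigma$. Suppose $M:=\max V>0$, and let $x\in(0,1]$ be the smallest maximizer.

If $x\notin\operatorname{supp}\tilde\mu$, then $V$ is convex near $x$ and hence constant there, which contradicts minimality. So $x\in\operatorname{supp}\tilde\mu$ and $U(x)\le\rho$. For $\alpha=1$ this says $M\le\rho$. For $\alpha<1$, the identity
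$$u_+^\alpha=\alpha(1-\alpha)\int_0^\infty\big(u_+-(u-h)_+\big)h^{\alpha-2}\,dh$$
gives
$$U(x)=\alpha(1-\alpha)\int_0^\infty\big(V(x)-V(x-h)\big)h^{\alpha-2}\,dh\ge\alpha M,$$
where we kept only the range $h\ge1$. Exchanging $\mu$ and $\tilde\mu$ yields $\|V\|_\infty\le\rho/\alpha$.

In the remaining cases we use $\int(U+R)\,d\sigma\ge0$, that is,
$$\mathcal E:=-\frac12\iint|x-y|^\alpha\,d\sigma(x)\,d\sigma(y)\le\int R\,d\sigma. \tag{1}$$

*Case $1<\alpha<2$.* We have $|x|^\alpha=c_\alpha\int(1-\cos\omega x)|\omega|^{-1-\alpha}d\omega$ with $c_\alpha>0$. Since $\sigma$ has mass zero,
$$\mathcal E=\frac{c_\alpha}2\int|\hat\sigma(\omega)|^2|\omega|^{-1-\alpha}\,d\omega .$$
Let $\varphi$ satisfy the three bounds imposed on $R$, with $\rho=1$. Extend $\varphi$ by its tangent lines and multiply by a fixed smooth cutoff equal to one on $[0,1]$. Then
$$\int|\hat\varphi(\omega)|^2|\omega|^{1+\alpha}\,d\omega=C\iint\frac{|\varphi'(x)-\varphi'(y)|^2}{|x-y|^\alpha}\,dx\,dy\le C .$$
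The Cauchy–Schwarz inequality gives $|\int\varphi\,d\sigma|\le C\sqrt{\mathcal E}$. By homogeneity and (1), $\sqrt{\mathcal E}\le C\rho$. Taking $\varphi(x)=1-x$ gives $|V(1)|\le C\rho$.

*Case $\alpha=2$.* Here $\mathcal E=(\int y\,d\sigma)^2=V(1)^2$. Taylor's formula at $1$ gives
$$\int R\,d\sigma=-R'(1)V(1)+\int_0^1R''V\,dx\le2\rho\|V\|_\infty ,$$
and (1) finishes the proof. ∎

The second lemma controls the interaction between the two ends.

**Lemma 10.** Let $y,z,\tilde y,\tilde z:[0,t]\to[0,1]$ be nondecreasing. Assume that $|\int_0^s(y-\tilde y)|\le N$ and $|\int_0^s(z-\tilde z)|\le N$ for all $s\le t$. For $\Phi=\Phi(y,z)$ put
$$\Delta[\Phi]:=\int_0^t\big(\Phi(y(s),z(s))-\Phi(\tilde y(s),\tilde z(s))\big)\,ds .$$
Then, with an absolute constant $C$, all $\xi\in[0,1]$ and $\chi\in C^2([0,1]^2)$ satisfy
$$\big|\Delta[(\xi-y)_+\,\chi(y,z)]\big|\le CN\|\chi\|_{C^2}.$$

**Proof of Lemma 10:** By uniform approximation it suffices to treat $\Phi=H(y)\chi(y,z)$, where $H$ is smooth and convex with $|H|,|H'|\le2$. Put $\gamma_\vartheta:=\vartheta(y,z)+(1-\vartheta)(\tilde y,\tilde z)$. Then
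$$\Delta[\Phi]=\int_0^1\!\!\int_0^t\big((y-\tilde y)\,\partial_y\Phi(\gamma_\vartheta)+(z-\tilde z)\,\partial_z\Phi(\gamma_\vartheta)\big)\,ds\,d\vartheta .$$
Both coordinates of $\gamma_\vartheta$ are monotone in $s$, and $H'$ is monotone. Hence $\partial_y\Phi(\gamma_\vartheta)$ and $\partial_z\Phi(\gamma_\vartheta)$ have supremum norm and total variation at most $C\|\chi\|_{C^2}$. Integration by parts in $s$ gives the claim. ∎

We now renormalize the base densities by $q_I:=\kappa^{-1}|I|^{1+\alpha}p_I$. These functions are uniformly bounded, and near the left endpoint
$$q_I(x)=(x-a)_+^\alpha\,g\big((x-a)/|I|\big). \tag{2}$$

A **path** is a right-continuous map $I:[0,T)\to\mathcal I$ that is nonincreasing under inclusion. We write $w_t:=\int_0^tq_{I(s)}\,ds$. The path **fits** a function $f$ if $w_t\le f$ for all $t<T$, with equality at the endpoints of every $I(s)$ with $s\le t$. It fits **exactly** if, in addition, $w_t=f$ on $\overline{I(0)}\setminus I(t)$ for all sufficiently small $t$.

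**Proposition 11.** Let $I,\tilde I$ be paths that fit the same function $f$, with $I(0)\cap\tilde I(0)\ne\emptyset$. If $\alpha\le2$, or if both fit exactly, then $I=\tilde I$ on $[0,\tau)$ for some $\tau>0$.

**Proof of Proposition 11:** The function $f$ vanishes at the endpoints of $I(0)$ and $\tilde I(0)$. By right-continuity it is positive inside both intervals. Hence $I(0)=\tilde I(0)=:(a_0,b_0)$.

Constants below depend only on $K$ and $b_0-a_0$. Given a small $\varepsilon>0$, choose $\tau>0$ such that on $[0,\tau]$
$$I(s)=\big(a_0+\varepsilon y(s),\,b_0-\varepsilon z(s)\big),\qquad\tilde I(s)=\big(a_0+\varepsilon\tilde y(s),\,b_0-\varepsilon\tilde z(s)\big),$$
where $y,z,\tilde y,\tilde z$ are nondecreasing with values in $[0,1]$. Put
$$N:=\max_{t\le\tau}\max\Big\{\Big|\int_0^t(y-\tilde y)\Big|,\ \Big|\int_0^t(z-\tilde z)\Big|\Big\}.$$

Fix $t\le\tau$. Let $\mu,\tilde\mu$ be the images of Lebesgue measure on $[0,t]$ under $y,\tilde y$, and define $U,V,\Delta$ as in Lemmas 9 and 10. Then $V(1)=-\int_0^t(y-\tilde y)$, and $\|V\|_\infty\le CN$ by Lemma 10. We will show that
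$$|V(1)|\le C\sqrt\varepsilon\,N. \tag{3}$$
By the symmetry of $K$, the same bound then holds at the right end. Thus $N\le C\sqrt\varepsilon N$, which forces $N=0$ for small $\varepsilon$. Right-continuity then gives the assertion.

Write $L=L(y,z):=b_0-a_0-\varepsilon(y+z)$. By (2), for $x\in[0,1]$,
$$v(x):=\varepsilon^{-\alpha}(w_t-\tilde w_t)(a_0+\varepsilon x)=\Delta\big[(x-y)_+^\alpha\,g(\varepsilon(x-y)/L)\big].$$
Since both paths fit $f$, we have $v(y(s))\ge0\ge v(\tilde y(s))$ for $s\le t$. By continuity, $v\ge0$ on $\operatorname{supp}\mu$ and $v\le0$ on $\operatorname{supp}\tilde\mu$.

*Case $\alpha\le2$.* Put $R:=v-U$. Since $g(0)=1$,
$$\partial_u^2\big[u^\alpha\big(g(\varepsilon u/L)-1\big)\big]=u^{\alpha-1}\chi(u,y,z),\qquad\|\chi\|_{C^4([0,1]^3)}\le C\varepsilon .$$
Taylor's formula at $u=0$ therefore gives
$$R(x)=\int_0^xG(x-\xi,\xi)\,d\xi,\qquad G(u,\xi):=u^{\alpha-1}\Delta\big[(\xi-y)_+\,\chi(u,y,z)\big].$$
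By Lemma 10,
$$|\partial_u^jG|\le C\varepsilon Nu^{\alpha-1-j},\qquad j=0,1,2 .$$
For $\alpha=2$ we even have $|\partial_u^2G|\le C\varepsilon N$, because the prefactor is then linear in $u$.

It follows that $|R|\le C\varepsilon N$. For $\alpha>1$ we have $R'(x)=\int_0^x\partial_uG(x-\xi,\xi)\,d\xi$, so $|R'|\le C\varepsilon N$. For $1<\alpha<2$,
$$|R'(x+h)-R'(x)|\le C\varepsilon N\Big(\int_0^hu^{\alpha-2}du+\int_0^\infty\big(u^{\alpha-2}-(u+h)^{\alpha-2}\big)du\Big)\le C\varepsilon Nh^{\alpha-1}.$$
For $\alpha=2$ the same final bound follows from the improved estimate on $\partial_u^2G$. Lemma 9 with $\rho=C\varepsilon N$ now proves (3).

*Case $\alpha>2$, with exact fit.* There is a function $g_*$, smooth near $0$ and with $g_*(0)=1$, such that
$$u^\alpha g(u)=\alpha(\alpha-1)\int_0^u(u-\xi)^{\alpha-2}\,\xi g_*(\xi)\,d\xi .$$
Indeed, let $\mathcal J^\gamma$ be the Riemann–Liouville integral, and take an integer $m>\alpha-1$. Rescaling the integration variable shows that $\mathcal J^{m-\alpha+1}[u^\alpha g]$ is $u^{m+1}$ times a smooth function. It therefore equals $\mathcal J^m\phi$, where $\phi(u)$ is $u$ times a smooth function. Cancelling the injective operator $\mathcal J^{m-\alpha+1}$ gives the formula, and letting $u\to0$ gives $g_*(0)=1$.

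Consequently,
$$v(x)=\alpha(\alpha-1)\int_0^x(x-\xi)^{\alpha-2}V_*(\xi)\,d\xi,\qquad V_*(\xi):=\Delta\big[(\xi-y)_+\,g_*(\varepsilon(\xi-y)/L)\big].$$
Lemma 10 gives $|V_*-V|\le\rho:=C\varepsilon N$.

By exchanging the paths, we may assume $r:=y(t)\le\tilde y(t)=:\tilde r$. For $\tau$ small, exactness gives $v=0$ on $[0,r]$. Hence $V_*=0$ there, and $|V(r)|\le\rho$.

On $[r,\infty)$ the function $V$ is concave, and from $\tilde r$ on it is constant. Hence it is nondecreasing there, and $V(1)=V(\tilde r)\ge-\rho$. If $r=\tilde r$, we are done. Otherwise concavity gives
$$V_*(\xi)\ge V(1)\frac{\xi-r}{\tilde r-r}-2\rho\qquad\text{on }[r,\tilde r].$$
Therefore
$$0\ge v(\tilde r)\ge(\tilde r-r)^{\alpha-1}\big(V(1)-2\alpha\rho\big),$$
which proves (3). ∎

**Proof of Theorem 4:** Let $f=f_\nu=f_{\tilde\nu}$ and fix $x_0\in(0,1)$. The nodes of $\nu$ that contain $x_0$ form a chain $\mathcal C$. Put $dm:=\kappa|I|^{-1-\alpha}d\nu$, so that $q_I\,dm=p_I\,d\nu$. Let $T:=m(\mathcal C)\in[0,\infty]$.

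For $J\in\mathcal C$, the nodes containing $J$ form a compact set of finite $m$-mass, on which length is a homeomorphism onto its image. The quantile transformation, in order of decreasing length, therefore gives a path $I:[0,T)\to\mathcal C$ that maps Lebesgue measure to $m|_{\mathcal C}$.

This path fits $f$. Clearly $w_t\le f$. If $x$ is an endpoint of $I(s)$, then by (F1) all nodes containing $x$ lie in $\mathcal C$ and precede $I(s)$. Hence $f(x)=w_t(x)$ for $t\ge s$. It follows that, for every $t_0<T$, the shifted path $I(t_0+\cdot)$ fits $f-w_{t_0}$.

Suppose $\nu$ has finite width. We claim that for some $\tau>0$ no node lies in $I(t_0)\setminus I(t_0+\tau)$. Indeed, such a node meets $I(t_0+\tau')$ for small $\tau'>0$. It does not contain $x_0$, so it lies in $I(t_0+\tau')$. If the claim failed, we could thus choose infinitely many disjoint nodes.

By the claim, for $t\le\tau$ every node that contains a point of $I(t_0)\setminus I(t_0+t)$ belongs to $\mathcal C$. So in case (b) the shifted path fits exactly.

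Construct $\tilde I:[0,\tilde T)\to\mathcal I$ from $\tilde\nu$ in the same way, and assume $T\le\tilde T$. Let $t_0\le T$ be maximal such that $I=\tilde I$ on $[0,t_0)$. If $t_0<T$, then Proposition 11, applied to the shifted paths, contradicts maximality. Hence $I=\tilde I$ on $[0,T)$.

If $T<\tilde T$, then $f(x_0)=w_T(x_0)$ is finite. But we also have
$$f(x_0)=w_T(x_0)+\int_T^{\tilde T}q_{\tilde I(s)}(x_0)\,ds>w_T(x_0),$$
a contradiction. So $\nu$ and $\tilde\nu$ agree on $\{I:x_0\in I\}$. Countably many such sets cover $\mathcal I$. ∎

#### 5.1.3 Proof of Theorem 5

**Proof of Theorem 5:** Write $k(x,a):=q_{(a,1-a)}(x)$. For small $\varepsilon>0$ and $n\ge0$, put
$$y_n:=\varepsilon2^{-n},\qquad x_n:=(1+\varepsilon)y_n,\qquad S_n:=k(\cdot,x_n),\qquad D_n:=\frac{k(\cdot,y_n)-k(\cdot,x_n)}\varepsilon .$$
With $(d_0,h_0):=(1,0)$, we seek summable positive coefficients $d_n,h_n$, $n\ge1$, such that
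$$v:=\sum_{n\ge0}(d_nD_n-h_nS_n)$$
vanishes at every $x_n$ and is positive on every $(x_n,x_{n-1})$. All limits below refer to $\varepsilon\to0$ and are uniform in $n\ge1$. Constants do not depend on $\varepsilon$ or $n$.

*Step 1: Rescaling.* Put $\psi^{[n]}(u):=y_n^{-\alpha}\psi(y_nu)$ and $k_n(u,s):=y_n^{-\alpha}k(y_nu,y_ns)$. The points $y_n,x_n,y_{n-1},x_{n-1}$ become $1$, $1+\varepsilon$, $2$ and $u^*:=2+2\varepsilon$. By (2),
$$\partial_u^i\partial_s^lk_n(u,s)=(1+o(1))\,\partial_u^i\partial_s^l(u-s)^\alpha \tag{4}$$
uniformly for $0\le s<u\le3$ and $i+l\le3$. Moreover,
$$D_j^{[n]}(u)=-\frac1\varepsilon\int_{2^{n-j}}^{(1+\varepsilon)2^{n-j}}\partial_sk_n(u,s)\,ds,\qquad j\ge n. \tag{5}$$
This gives the following three facts.

1. On compact subsets of $(1,3]$, we have $D_n^{[n]}\to\alpha(u-1)^{\alpha-1}$ and $S_n^{[n]}\to(u-1)^\alpha$ in $C^2$.
2. For $j>n$, the $C^2[1,3]$-norms of $D_j^{[n]}$ and $S_j^{[n]}$ are uniformly bounded.
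3. On $[0,u^*]$, the terms with $j<n$ contribute only $d_{n-1}\varepsilon^{-1}k_n(\cdot,2)$ to $v^{[n]}$.

*Step 2: Double zeros.* Put $\theta:=2^{\alpha-1}\varepsilon^{\alpha-2}$, which tends to zero because $\alpha>2$. Write $\Lambda\psi:=(\psi(u^*),\psi'(u^*))$. By (4),
$$\Lambda\big(\varepsilon^{-1}k_n(\cdot,2)\big)=\theta\beta_n,\qquad\beta_n\to(0,\alpha).$$
By fact 1, the linear maps $H_n(d,h):=\Lambda(dD_n^{[n]}-hS_n^{[n]})$ converge to
$$H(d,h)=\big(\alpha d-h,\ \alpha(\alpha-1)d-\alpha h\big).$$
This map has determinant $-\alpha$, and it sends $\zeta^*:=(1,\alpha)$ to $(0,-\alpha)$.

Let $B$ be the closed disc of radius $1/2$ about $\zeta^*$. For $(\zeta_n)_{n\ge1}\in B^{\mathbb N}$, define recursively $(d_n,h_n):=\theta d_{n-1}\zeta_n$. These coefficients are positive, and
$$\sum_{j>n}(d_j+h_j)\le C\theta d_n\le C\theta^2d_{n-1}. \tag{6}$$
By fact 3, the condition $v(x_{n-1})=v'(x_{n-1})=0$ reads
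$$\zeta_n=-H_n^{-1}\Big(\beta_n+\frac1{\theta d_{n-1}}\sum_{j>n}\Lambda\big(d_jD_j^{[n]}-h_jS_j^{[n]}\big)\Big).$$
By fact 2 and (6), the right-hand side is $\zeta^*+o(1)$ uniformly on $B^{\mathbb N}$. The series converges uniformly, so the right-hand side is continuous in the product topology.

For small $\varepsilon$, the Schauder–Tychonoff theorem thus gives a solution of all these equations. For this solution, $v$ and $v'$ vanish at every $x_n$, and $h_n/d_n\to\alpha$.

*Step 3: Positivity.* The function $\phi:=v^{[n]}/d_n$ and its derivative vanish at $1+\varepsilon$ and at $u^*$. Between these points write $\phi=\psi+P$, where $P$ is the positive multiple of $k_n(\cdot,2)$ from fact 3. Then
$$\psi=D_n^{[n]}-(h_n/d_n)S_n^{[n]}+O(\theta)\qquad\text{in }C^2[1,3].$$
Hence $\psi\to\psi_0(u):=\alpha(u-1)^{\alpha-1}(2-u)$ in $C^2$ on compact subsets of $(1,3]$. We consider three ranges, for a small fixed $\eta>0$.

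Let $1+\varepsilon<u\le1+\eta$. Differentiate (5) twice, use (4), and keep only $s\in[1,1+\varepsilon/2]$. This gives
$$(D_n^{[n]})''(u)\ge c\,(u-1)^{\alpha-3}$$
for some $c>0$. Both $|(S_n^{[n]})''(u)|$ and $\theta$ are at most $C(u-1)^{\alpha-2}$. For $\eta$ small enough, $\phi''>0$ in this range, and hence $\phi>0$.

On $[1+\eta,2-\eta]$ we have $\phi=\psi\to\psi_0>0$.

Since $\psi_0'(2)=-\alpha$, we may assume $\psi'\le-1$ and $|\psi''|\le C$ on $[2-\eta,u^*]$. The function $P$ vanishes up to $2$, and (4) gives $P''/P'\ge1/(2\varepsilon)$ on $(2,u^*]$. Hence $P'/|\psi'|$ is strictly increasing on $(2,u^*]$. It equals $1$ at $u^*$, because $\phi'(u^*)=0$. So $\phi'<0$ on $[2-\eta,u^*)$, and therefore $\phi>0$ there.

*Step 4: The two forests.* Put
$$f:=Mk(\cdot,y_0)+\sum_{n\ge1}\frac{d_n}\varepsilon\,k(\cdot,y_n),\qquad w:=\sum_{n\ge1}\Big(\frac{d_n}\varepsilon+h_n\Big)k(\cdot,x_n).$$
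Both functions are continuous and symmetric about $1/2$. Each is the density of a weighted forest of width one.

On $[0,y_0]$ we have $f-w=v$, and $v(y_0)>0$. For large $M$ it follows that $f-w>0$ on $[y_0,1/2]$. Thus $f-w\in\mathcal D$, and its zeros in $(0,1)$ are exactly the points $x_n$ and $1-x_n$ with $n\ge1$.

Theorem 3 gives a weighted forest with density $f-w$. By (F3), its nodes contain none of these zeros. Hence they cross none of the intervals $(x_n,1-x_n)$, and every $(x_{n+1},x_n)$ with $n\ge1$ contains a node. Adding the weighted forest of $w$ produces a weighted forest of infinite width with density $f$. ∎

### 5.2 Proofs for Section 3

**Lemma 12.** If $f:=f_\nu\in\mathcal D$, there are simple $\nu_n$ such that $\nu_n\to\nu$ weakly and $f_{\nu_n}\uparrow f$.

**Proof of Lemma 12:** The restrictions of $\nu$ to $\mathcal I_\eta$ have continuous densities. As $\eta\downarrow0$ these increase to $f$, and they do so uniformly by Dini's theorem.

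For a large integer $m$, round each $I=(a,b)\in\mathcal I_\eta$ inwards to
$$I^m:=\Big(\frac{\lceil ma\rceil+1}m,\ \frac{\lfloor mb\rfloor-1}m\Big).$$
Rounding has finite range and preserves inclusions, and $\overline{I^m}\subset I$. The function $K(u)/(u(1-u))^\alpha$ extends to a positive continuous function on $[0,1]$. We can therefore choose $m\ge1/\eta$ such that
$$p_{I^m}\le(1+\eta)p_I\quad\text{and}\quad\|p_{I^m}-p_I\|_\infty\le\eta\qquad\text{for all }I\in\mathcal I_\eta .$$

Let $\nu^\eta$ be $1-\eta$ times the image of $\nu|_{\mathcal I_\eta}$ under rounding, and let $f^\eta$ be its density. Then $\nu^\eta$ is simple, $\nu^\eta\to\nu$ weakly, and $f^\eta\to f$ uniformly.

Moreover, $f^\eta\le(1-\eta^2)f$, and by (F3) the compact support of $f^\eta$ lies in $\{f>0\}$. Hence $f^{\eta'}\ge f^\eta$ for all sufficiently small $\eta'$, and we can extract an increasing sequence. ∎

**Proof of Theorem 6:** Suppose that $f_{\nu_n}\to f\in\mathcal D$ uniformly. By Dini's theorem, this includes the increasing sequences of Axiom 2. Lemma 8 with $X_n=\Omega$ shows that every subsequence has a further subsequence converging vaguely to a weighted forest with density $f$. The total masses $\int f_{\nu_n}$ converge to $\int f$, so this convergence is weak.

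If $\alpha\le2$, the limit is unique by Theorem 4(a). If the widths are bounded, it is unique by (F2) and Theorem 4(b). This proves (b) and the convergence statement in (a).

For $\alpha\le2$, let $\mathbf c(f)$ be the unique weighted forest with density $f$. By (F3), the right-hand sides in Axiom 1 are weighted forests, and they have the required densities. So $\mathbf c$ is additive, and it is continuous by the above.

Conversely, let $\mathbf c$ be any continuous clustering. It satisfies $\mathbf c(f_\nu)=\nu$ for simple $\nu$. By Lemma 12, the same identity holds whenever $f_\nu\in\mathcal D$. For $\alpha\le2$ this determines $\mathbf c$. For $\alpha>2$ it contradicts Theorem 5. ∎

### 5.3 Proofs for Section 4

**Proof of Corollary 7:** Let $f$ be the common density and fix $x_0$. In each forest, weight the chain of nodes containing $x_0$ by $p_E(x_0)$. Both chains then have mass $f(x_0)$. As in the proof of Theorem 4, list them by decreasing volume as right-continuous maps $E(s)$ and $\tilde E(s)$, $0\le s<f(x_0)$.

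Let $\ell$ be a line through $x_0$. If $E$ meets $\ell$, then $p_E|_\ell$ is a multiple of the base density on the chord $E\cap\ell$, for the kernel proportional to $(u(1-u))_+^\alpha$. Both forests therefore induce weighted forests of chords with density $f|_\ell$. These are finite because $f$ is bounded, and they coincide by Theorem 4.

It follows that the nonincreasing, right-continuous maps $s\mapsto E(s)\cap\ell$ and $s\mapsto\tilde E(s)\cap\ell$ have the same image measure. Hence they are equal. Since $\ell$ was arbitrary, $E=\tilde E$. Letting $x_0$ run through a countable dense set finishes the proof. ∎
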